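\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbf 1}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Which random geometric graph does the posterior choose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosa and Rousseau obtain adaptive regression on an unknown submanifold by expanding the regression function in the first $J$ Laplacian eigenvectors of a random geometric graph, with a prior on $J$ and on the connectivity radius $h$. We ask what the posterior distribution of $h$ looks like. There is no true radius, and yet the posterior settles on a single one. For a uniform design on any closed submanifold of dimension $d\ge4$ (and on some of dimension $3$), and a Mat\'ern regression function of smoothness $\beta>d$, we find the limits of $J$ and $h$ with exact constants. The last retained eigenvalue of the random walk matrix converges to a number that depends only on $d$: the height of the highest side lobe of a Bessel function. Empirical Bayes, Mallows' $C_p$ and the oracle obey the same law. The radius is decided by a second order term in the approximation error of the graph eigenbasis, which we compute.
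\end{abstract}

\section{Introduction}

Graph based regression begins with a choice of scale. Given covariates $x_1,\dots,x_n$ on an unknown $d$-dimensional submanifold $\MM\subset\RR^D$, one joins the pairs at distance less than $h$, and fits the model
\begin{equation}\label{model}
y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),
\end{equation}
in the span $\Sigma^J_h$ of the first $J$ eigenvectors of the graph Laplacian. Rosa and Rousseau \cite{RR} put a prior on both $J$ and $h$, and prove that the posterior on the regression function contracts at a nearly minimax rate. Their construction also produces a posterior distribution on \emph{graphs}, which their analysis does not need to locate. It is the subject of this paper.

It is not obvious that the labels say much about $h$. Over a wide range of radii, $\Sigma_h^J$ approximates one and the same space, spanned by the first $J$ Laplace--Beltrami eigenfunctions. One might therefore expect the posterior of $h$ to be the prior restricted to that range. We show that it concentrates at the upper end of the range, even under a flat prior, and we identify that end exactly.

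\medskip\noindent\textbf{Related works :}
For least squares on $\Sigma_h^J$ (the PCR-LE estimator), \cite{GBT,SBP} give intervals of radii on which the minimax rate is attained. Contraction rates for graph priors are proved in \cite{DWW,SAY,RR}, and for ambient Gaussian priors with a random bandwidth in \cite{TWCD}. These are sufficient conditions, valid up to constant or logarithmic factors, and they do not rank the admissible radii. In practice the bandwidth is often tuned by marginal likelihood, as in \cite{DWW}. We know of no result describing the graph so obtained.

The behaviour of hyperparameters has been studied for other priors in \cite{SVV,RS}, and for a Mat\'ern truth in \cite{COS}. The general theory of \cite{RS} places the selected value among those with a nearly optimal contraction rate, so it cannot separate radii that share this rate.

On the spectral side, Lebeau and Michel \cite{LM} showed that the ball walk on a manifold is governed by the Fourier transform of the unit ball, including its oscillations. Convergence of graph eigenpairs is studied in \cite{GGHS,GLV,BP,Div}. In particular Divol \cite{Div} expects the $L^2$ fluctuations of eigenvectors to be of order $h/\sqrt{nh^d}$. The same quantity appears, with a logarithm, as an error term in the approximation theorem of \cite{RR}.

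\medskip\noindent\textbf{Our contributions :}
We prove that this error term is really present, find its constant, and show that it selects the radius. Two effects compete. Sampling makes the eigenvectors rough, which costs a multiple of $h^{2-d}$ in log-likelihood and favours dense graphs. But once $hJ^{1/d}$ passes a critical value, a band of high frequencies enters $\Sigma^J_h$ and displaces lower ones, at a much larger cost. The posterior chooses the densest graph for which this aliasing has not begun.

The outcome can be read on the graph alone. The smallest retained eigenvalue of the random walk matrix tends to a constant $s_d$, for instance $s_4\approx0.0209$. Within our assumptions this limit does not depend on the manifold, the smoothness, the noise level or the priors.

\medskip\noindent\textbf{Outline :}
Section \ref{sec:model} fixes the model. Section \ref{sec:results} states the selection theorems and then the approximation results behind them. These are proved in Section \ref{sec:proofs}, using two lemmas on the random graph that are established in the appendix.

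\section{Model and notations}\label{sec:model}

Let $\MM\subset\RR^D$ be a compact connected $C^\infty$ submanifold without boundary, normalised to have volume one. The covariates are i.i.d.\ uniform on $\MM$, all of them are labelled, and $\sigma>0$ is known. Let $\Delta\ge0$ be the Laplace--Beltrami operator, with eigenvalues $0=\lambda_1<\lambda_2\le\dots$ and orthonormal eigenfunctions $\phi_j$. With $\omega_d$ the volume of the unit ball of $\RR^d$, we have, uniformly in $x\in\MM$ and $t\ge1$,
\begin{equation}\label{weyl}
\sum_{\lambda_j\le t^2}\phi_j(x)^2=\frac{\omega_d\,t^d}{(2\pi)^d}+O(t^{d-1}),\qquad
\sum_{\lambda_j\le t^2}|\nabla\phi_j(x)|^2=O(t^{d+2}).
\end{equation}
The first estimate is H\"ormander's \cite{Hor}. The second is the Gagliardo--Nirenberg bound $\norm{\nabla u}_\infty\lesssim t^{1+d/2}\norm u_{L^2}$ on the span of these eigenfunctions.

\begin{assumption}\label{ass:d}
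Either $d\ge4$, or $d=3$ and $\#\{j:\lambda_j\le t^2\}=(2\pi)^{-3}\omega_3t^3+O(t^{2-b_0})$ for some $b_0\in(0,1/2]$.
\end{assumption}
Flat $3$-tori satisfy this condition. When $d\ge4$ we put $b_0=1/2$.

An upper bound on the smoothness norm of $f_0$ cannot determine $J$, so we consider a typical function of given smoothness.

\begin{assumption}\label{ass:f}
For some $\beta>d$, $f_0$ is the Mat\'ern field
\[
f_0=\sum_{j\ge1}\sqrt{\kappa_j}\,G_j\phi_j,\qquad \kappa_j=(1+\lambda_j)^{-\beta-d/2},
\]
where the $G_j$ are i.i.d.\ standard Gaussian and independent of the covariates and the noise.
\end{assumption}
Both assumptions are in force throughout. Probabilities refer to the joint law of $f_0$ and the data $\mathbb X^n=(x_i,y_i)_{i\le n}$.

We use the graphs of \cite{RR}. On $V=\{x_1,\dots,x_n\}$ let $A_{xy}=\II\{|x-y|<h\}$ and $\deg x=\sum_yA_{xy}$. The random walk matrix is $W_{xy}=A_{xy}/\deg x$, and the Laplacian is $L=I-W$. Both are self-adjoint in $L^2(\nu)$, where $\nu$ is the probability measure proportional to the degrees. Let $1=w_1\ge\dots\ge w_n$ be the eigenvalues of $W$. Let $u_1,\dots,u_n$ be $L^2(\nu)$-orthonormal eigenvectors, chosen by any rule depending only on the graph, and $\Sigma_h^J=\operatorname{span}(u_1,\dots,u_J)$. The radius ranges over
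\[
\HH=[h_-,h_+]=\big[n^{-1/d}\ln^2n,\ 1/\ln n\big].
\]
Up to logarithms, this is everything between the connectivity threshold and the size of $\MM$.

The constants in our results come from the Fourier transform of the ball,
\[
m(t)=\frac1{\omega_d}\int_{|v|<1}\cos(tv_1)\,dv=\Gamma(\tfrac d2+1)\,(2/t)^{d/2}\mathcal J_{d/2}(t),
\]
where $\mathcal J$ is the Bessel function. From $m(0)=1$ it decreases to its first zero $z_d>1$, with $-m'(t)\asymp t$ on $[0,z_d]$. It then changes sign infinitely often and tends to $0$. Define
\[
s_d=\max_{t\ge z_d}m(t)\in(0,1),\qquad t_d\in(0,z_d)\ \text{ by }\ m(t_d)=s_d .
\]
Thus $t_d$ is the point where the main lobe of $m$ falls to the height of the highest side lobe. For $\tau>0$ put
\[
K_d(\tau)=\frac{\omega_d}{(2\pi)^d}\int_\tau^\infty\Big(\frac{m'(t)}{1-m(t)}\Big)^2t^{d-1}\,dt .
\]
This function is finite by Plancherel's identity, and it is positive, continuous and decreasing.

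\medskip\noindent\textbf{Notations :}
We write $\norm\cdot$ for the norm of $L^2(\MM)$ and for the corresponding operator norm, $\norm\cdot_\nu$ for the norm of $L^2(\nu)$, and $\norm v_n^2=n^{-1}\sum_iv(x_i)^2$. The geodesic distance is $\rho$. Let $P=P_{J,h}$ be the $\norm\cdot_n$-orthogonal projector on $\Sigma_h^J$, and $Q_J$ the projector on $\operatorname{span}(\phi_1,\dots,\phi_J)$. With $Y=(y_i)_{i\le n}$, set
\[
R(J,h)=\norm{f_0-Pf_0}_n^2,\qquad \RSS(J,h)=\norm{Y-PY}_n^2 .
\]
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n,J,h$, and $o_P(\cdot)$ terms are uniform over the stated range of $(J,h)$.

\section{Main results}\label{sec:results}

\subsection{Priors}

We consider the hierarchical prior of \cite{RR} (their Prior 2), with independent hyperparameters:
\begin{equation}\label{prior}
J\sim\pi_J,\qquad h\sim\pi_h,\qquad f=\sum_{j=1}^JZ_ju_j,\qquad Z_j\overset{iid}{\sim}\psi .
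\end{equation}
We make three assumptions on it.
\begin{itemize}
\item The density $\psi$ satisfies $|\ln\psi(z)-\ln\psi(0)|\le Cz^2$, as centred Gaussian and logistic densities do.
\item On $\{1,\dots,n\}$, $\ln\pi_J(j)=-aj\ln j+O(j)$ for some $a\ge0$. Geometric priors have $a=0$ and Poisson priors have $a=1$.
\item The prior $\pi_h$ is carried by $\HH$, and for each $c>1$ there is $C$ such that, for large $n$,
\begin{equation}\label{pih}
\pi_h([h,ch])\ge n^{-C}\big(\pi_h([h_-,h])+e^{-Ch^{-d}}\big)\quad\text{whenever }[h,ch]\subset\HH .
\end{equation}
\end{itemize}
Condition \eqref{pih} holds for every density proportional to $h^{b}e^{-b'h^{-q}}$ with $b\in\RR$, $b'\ge0$ and $0\le q\le d$. This includes the uniform and log-uniform priors and the shapes suggested in \cite{RR}. It also holds for the same weights on a geometric grid of polynomial size whose ratio tends to one.

\subsection{The selected graph}

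For $k>0$ let $J_k=\#\{j:1+\lambda_j\le k^2\}$, so that $J_k\sim(2\pi)^{-d}\omega_dk^d$.

\begin{theo}\label{thm:post}
Let
\begin{equation}\label{kbayes}
k=\Big(\frac{n}{b_a\,\sigma^2\ln n}\Big)^{\frac1{2\beta+d}},\qquad b_a=1+\frac{2ad}{2\beta+d}.
\end{equation}
Under the prior \eqref{prior}, for every $\eta>0$,
\[
\Pi\Big[\ |J/J_k-1|+|hk-t_d|+|w_J-s_d|>\eta\ \Big|\ \mathbb X^n\Big]\longrightarrow0\quad\text{in probability.}
\]
\end{theo}

The prior involves none of $\beta$, $\MM$ and $t_d$. Since all degrees are $(1+o(1))n\omega_dh^d$, the theorem also says that the number of eigenvectors times the average degree, divided by $n$, tends to $\omega_d^2(t_d/2\pi)^d$. Approximate values are as follows.
\[
\begin{array}{c|ccc}
d&t_d&s_d&\omega_d^2(t_d/2\pi)^d\\\hline
3&4.27&0.0356&5.5\\
4&4.95&0.0209&9.4\\
5&5.60&0.0129&15.6
\end{array}
\]

\begin{remark}
The selected graph is too dense to be spectrally consistent at the frequencies it uses. The usual estimate of $\lambda_J$ is $2(d+2)(1-w_J)/h^2$. Its ratio to $\lambda_J$ tends to $2(d+2)(1-s_d)/t_d^2$, which is about $0.48$ for $d=4$.
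\end{remark}

The same law governs other ways of tuning. Let $\mathfrak m(J,h)$ be the marginal likelihood of $(J,h)$. Note that $R(J,h)+\sigma^2J/n$ is the risk of the least squares estimator $PY$, given $f_0$ and the covariates.

\begin{theo}\label{thm:freq}
Let $(\hat J,\hat h)$ minimise over $\{1,\dots,n\}\times\HH$ one of the following criteria:
\begin{enumerate}
\item $-\ln\mathfrak m(J,h)$ (empirical Bayes);
\item $\RSS(J,h)+2\sigma^2J/n$ (Mallows' $C_p$);
\item $R(J,h)+\sigma^2J/n$ (the oracle).
\end{enumerate}
Define $k$ by \eqref{kbayes} with $a=0$ in the first case, and by $k=(n/\sigma^2)^{1/(2\beta+d)}$ in the other two. Then $\hat J/J_k\to1$, $\hat hk\to t_d$, and on the selected graph $w_{\hat J}\to s_d$, all in probability.
\end{theo}

The Bayesian procedures keep fewer eigenvectors than the oracle, by a power of $\ln n$, but they match the radius to the number of eigenvectors exactly as the oracle does.

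\begin{remark}
Our setting is narrower than that of the contraction rates in \cite{RR}. We make no claim for non-uniform designs, for additional unlabelled covariates, for $d\le2$ or for $\beta\le d$. The dimension enters through the size $h^{2-d}$ of the term that selects the radius, which must dominate the fluctuations caused by the eigenvectors of index close to $J$.
\end{remark}

\subsection{Approximation results}

From now on $k=k_n$ is any sequence with
\begin{equation}\label{krange}
1\lesssim n\bar\kappa\lesssim\ln n,\qquad\text{where }\bar\kappa=k^{-2\beta-d}.
\end{equation}
This covers all the choices above. The first result compares the graph eigenbasis with the Laplace--Beltrami eigenbasis below the critical radius.

\begin{theo}\label{thm:second}
Fix $0<\tau_0<\tau_1<t_d$. Consider the pairs $(J,h)$ with $k/2\le\sqrt{\lambda_J}\le2k$ and $h\in\HH$, and write $\tau=h\sqrt{\lambda_J}$.
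\begin{enumerate}
\item If $\tau_0\le\tau\le\tau_1$, then
\[
R(J,h)=\norm{f_0-Q_Jf_0}^2+\frac{K_d(\tau)\norm{\nabla f_0}^2+o_P(1)}{nh^{d-2}} .
\]
\item If $\tau\le\tau_1$, then
\[
R(J,h)\ge\norm{f_0-Q_Jf_0}^2+\frac{K_d(\tau_1)\norm{\nabla f_0}^2-o_P(1)}{nh^{d-2}} .
\]
\end{enumerate}
Both statements also hold for $\RSS(J,h)$, with $\norm{f_0-Q_Jf_0}^2$ replaced by a random variable $B_J$ that does not depend on $h$.
\end{theo}

In part 1 the second term is smaller than the first by a factor $J^{-2/d}$, up to a logarithm, so it is invisible in the rate and in the leading constant of the risk. In the log-likelihood it has order $J^{1-2/d}$, which tends to infinity. Beyond the critical radius the loss is of first order.

\begin{theo}\label{thm:first}
Let $\Phi=\sum_j\min(\kappa_j,\bar\kappa)\asymp k^{-2\beta}$.
\begin{enumerate}
\item If $J=J_k$ and $t_d/4\le hk\le t_d/2$, then $R(J,h)+\bar\kappa J=(1+o_P(1))\Phi$.
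\item For every $\eta>0$ there is $c>0$ such that, with probability tending to one,
\[
R(J,h)+\bar\kappa J\ge(1+c)\Phi
\]
for all $J\le n$ and $h\in\HH$ satisfying $|J/J_k-1|>\eta$ or $hk>t_d+\eta$.
\end{enumerate}
\end{theo}

\section{Main proofs}\label{sec:proofs}

\subsection{Two reductions and two lemmas}

\emph{Finitely many graphs.} Take a grid of $\HH$ with mesh at most $n^{-5}$ and $O(n^5)$ points, containing the endpoints. Two distinct pairs of covariates have distances in $\HH$ that are within $n^{-5}$ of each other with probability $O(n^{-5})$. So with probability $1-O(1/n)$ no cell of the grid contains two such distances. Every $h\in\HH$ then gives the same graph as one of the two neighbouring grid points.

It is therefore enough to consider radii in the grid. We say that a bound holds \emph{w.h.p.} if, for every $p$, it holds with probability $1-O(n^{-p})$ with constants depending on $p$. Such bounds hold simultaneously for all $(J,h)$.

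\medskip
\emph{Transport.} By \cite[Theorem 2]{GGHS}, since $d\ge3$, with probability tending to one there is a map $\TT:\MM\to V$, depending only on the covariates, whose fibres have volume $1/n$ and which satisfies
\[
\sup_x\rho(x,\TT x)\le\ell_n:=C(\ln n/n)^{1/d}.
\]
We work on this event and identify $v\in\RR^V$ with $v\circ\TT$. This embeds $(\RR^V,\norm\cdot_n)$ isometrically in $L^2(\MM)$. We extend $W$ and $P$ by zero on the orthogonal complement. Since $\beta>d$, there is $\vartheta>0$ such that for large $n$
\begin{equation}\label{small}
\ell_n\le k^{-3-3\vartheta},\qquad k^d\le n^{1/3-\vartheta}.
\end{equation}

Put $\delta_h=h^2+\ell_n/h$, which tends to zero uniformly on $\HH$, and $m_j=m(h\sqrt{\lambda_j})$. Let $T_hf(x)$ be the average of $f$ over $\{y\in\MM:|x-y|<h\}$. For a set $\mathcal I$ of indices let $Q_{\mathcal I}$ be the projector on $\operatorname{span}(\phi_j:j\in\mathcal I)$.

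\begin{lem}\label{lem:op}
For large $n$, all $h\in\HH$ and all $J\le n$:
\begin{enumerate}
\item $\deg x=n\omega_dh^d(1+O(\delta_h))$ on $V$, $\norm{W-T_h}\lesssim\delta_h$, and $\sum_jw_j^2\lesssim h^{-d}$.
\item $\max(w_J,0)$ is within $O(\delta_h)$ of the $J$-th largest of the numbers $m_j$.
\item Let $0<\gamma\le2$. If $m_j\le w_J-\gamma$ on $\mathcal I$, then $\norm{PQ_{\mathcal I}}\lesssim\delta_h/\gamma$. If $m_j\ge\max(w_J,0)+\gamma$ on $\mathcal I$, then $\norm{(I-P)Q_{\mathcal I}}\lesssim\delta_h/\gamma$.
\end{enumerate}
\end{lem}

The second lemma measures how much of a slowly varying function lies in the high frequencies of the graph.

\begin{lem}\label{lem:leak}
Fix $\theta\in(0,1)$, $\tau\in(0,t_d)$ and constants $(C_l)_{l\ge1}$. Let $f=f_n$ be deterministic functions with $\norm f_{\CC^l}\le C_lk^{(1-\theta)(l-1)}$ for all $l\ge1$. Then, uniformly over $h\in\HH$ with $h\le2t_d/k$,
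\[
nh^{d-2}\sum_{j:\,w_j\le m(\tau)}\inner{f,u_j}_\nu^2=K_d(\tau)\norm{\nabla f}^2+o_P(1).
\]
\end{lem}

The proofs are in Appendices \ref{app:op} and \ref{app:leak}. We also use two standard facts about a standard Gaussian vector $G$ \cite{BLM}. A $1$-Lipschitz nonnegative function of $G$ is w.h.p.\ within $O(\sqrt{\ln n})$ of its root mean square. A quadratic form $\inner{G,BG}$ is w.h.p.\ within $O(\norm B_{HS}\ln n)$ of its mean.

\subsection{Proof of Theorem \ref{thm:second}}\label{sec:second}

We treat $R$ and $\RSS$ together, by letting the noise level be $\varsigma\in\{0,\sigma\}$. Note that $h\le2t_d/k$, so $k^{d-2}\lesssim h^{2-d}$.

\medskip\noindent\textbf{Step 1: splitting the field.}
Fix $\theta\in(0,1)$ so small that $n^{4\theta}\le k^{\min(\vartheta,b_0)/4}$ for large $n$. Put $k_0=k^{1-\theta}$ and $\kappa_*=(1+k_0^2)^{-\beta-d/2}$. By \eqref{krange},
\begin{equation}\label{kstar}
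n\kappa_*\ln n\le n^{2\theta}\quad\text{for large }n.
\end{equation}
Enlarging the probability space, write $f_0=f^\flat+f^\sharp$, where the two terms are independent Gaussian series in $(\phi_j)$ with variances $(\kappa_j-\kappa_*)_+$ and $\min(\kappa_j,\kappa_*)$. Realise the noise as the projection on $\RR^V$ of $\varsigma n^{-1/2}\dot B$, where $\dot B$ is a white noise on $\MM$. Set
\[
F=f^\flat\circ\TT,\qquad Z=Y-F,\qquad \tilde Z=f^\sharp+\varsigma n^{-1/2}\dot B,\qquad r=f^\sharp\circ\TT-f^\sharp .
\]
Then $\inner{v,Z}=\inner{v,\tilde Z}+\inner{v,r}$ for $v\in\RR^V$. The field $\tilde Z$ is independent of $F$ and of the covariates. Its coordinates in the basis $(\phi_j)$ are independent, with nonincreasing variances
\[
c_j=\min(\kappa_j,\kappa_*)+\varsigma^2/n\lesssim\kappa_* .
\]

By \eqref{weyl} and a dyadic summation, $\EE\norm{f^\sharp}^2\lesssim\kappa_*k_0^d$ and, given the covariates, $\EE\norm r^2\lesssim\ell_n^2\kappa_*k_0^{d+2}$. With \eqref{small} and \eqref{kstar} this gives
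\[
n\norm r^2=O_P(n^{2\theta}k^{d-4-6\vartheta}),\qquad n\norm{f^\sharp}^2=O_P(n^{2\theta}k^d).
\]
Also $n\norm{P\tilde Z}^2\lesssim n^{2\theta}k^d$ w.h.p. By the Cauchy--Schwarz inequality, $n\norm{PZ}^2=n\norm{P\tilde Z}^2+o_P(k^{d-2})$.

Let $X=n\norm{(I-P)F}^2$. Conditioning on $F$ and the covariates shows that $n|\inner{(I-P)F,\tilde Z}|\lesssim n^\theta\sqrt X$ w.h.p. Together with the bound on $r$, we get $n\inner{(I-P)F,Z}=o_P(X+k^{d-2})$. Expanding the square,
\begin{equation}\label{decomp}
n\norm{(I-P)Y}^2=nB_J+X+\mathcal D+o_P(X+k^{d-2}),
\end{equation}
where
\[
B_J=\norm Z^2-\norm{Q_J\tilde Z}^2,\qquad \mathcal D=n\big(\norm{Q_J\tilde Z}^2-\norm{P\tilde Z}^2\big).
\]
The variable $B_J$ does not depend on $h$. When $\varsigma=0$ we have $Z=f^\sharp+r$ and $Q_Jf^\flat=f^\flat$, so $nB_J=n\norm{f_0-Q_Jf_0}^2+o_P(k^{d-2})$.

\medskip\noindent\textbf{Step 2: the term $X$.}
Take $s\in(1+d/2,\beta)$. Then $\EE\norm{f^\flat}_{H^s}^2$ is bounded, and $f^\flat$ only involves eigenvalues below $k_0^2$. Sobolev embedding gives $\norm{f^\flat}_{\CC^l}\lesssim k_0^{l-1}\norm{f^\flat}_{H^s}$ for each $l\ge1$. So Lemma \ref{lem:leak} applies conditionally on $f^\flat$, on events of probability arbitrarily close to one. Moreover $\norm{\nabla f^\flat}=\norm{\nabla f_0}+o_P(1)$.

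Since $\tau<t_d$, the $J$-th largest of the $m_j$ is $m(\tau)$. Hence $w_J=m(\tau)+O(\delta_h)$ by Lemma \ref{lem:op}. The squared $L^2(\nu)$ distance from $F$ to $\Sigma^J_h$ lies between $\sum_{w_j<w_J}\inner{F,u_j}_\nu^2$ and $\sum_{w_j\le w_J}\inner{F,u_j}_\nu^2$. The norms $\norm\cdot_\nu$ and $\norm\cdot_n$ agree up to a factor $1+O(\delta_h)$. Apply Lemma \ref{lem:leak} at finitely many closely spaced values of its parameter, and use the continuity of $K_d$. This yields
\begin{equation}\label{X}
\begin{aligned}
h^{d-2}X&=K_d(\tau)\norm{\nabla f_0}^2+o_P(1)&&\text{if }\tau_0\le\tau\le\tau_1,\\
h^{d-2}X&\ge K_d(\tau_1)\norm{\nabla f_0}^2-o_P(1)&&\text{if }\tau\le\tau_1 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: $\mathcal D$ is never very negative.}
Define
\[
q_j=\norm{(P-Q_J)\phi_j}^2,\quad \gamma_j=\min\big(1,|\sqrt{\lambda_j/\lambda_J}-1|\big),\quad H=\sum_jq_j,\quad U=\sum_j\gamma_jq_j .
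\]
The diagonal entries of $Q_J-P$ are $q_j$ for $j\le J$ and $-q_j$ for $j>J$, and they sum to zero. So the mean of $\mathcal D$ given the covariates is $n\sum_j|c_j-c_J|q_j$. This is the excess risk identity of principal component analysis, see \cite{RW}. We have $\kappa_J\gamma_j\lesssim|c_j-c_J|\lesssim\kappa_*\gamma_j$ and $n\kappa_J\gtrsim1$. Since $H=\norm{P-Q_J}_{HS}^2$, Gaussian concentration and \eqref{kstar} give, w.h.p.,
\begin{equation}\label{D}
cU-Cn^{2\theta}\sqrt H\le\mathcal D\le Cn^{2\theta}(U+\sqrt H).
\end{equation}
By \eqref{weyl} only $O(k^{d-1})$ indices have $\gamma_j\le1/k$, so
\begin{equation}\label{HU}
H\le Ck^{d-1}+kU .
\end{equation}
Insert this in the left side of \eqref{D} and minimise over $U\ge0$. As $d\ge3$,
\[
\mathcal D\ge-Cn^{4\theta}\big(k^{(d-1)/2}+k\big)\ge-Cn^{4\theta}k^{d-2}.
\]
If $h^3<\ell_n$, then $h^{2-d}\ge k^{d-2+\vartheta}$ by \eqref{small}. For these radii we conclude that $\mathcal D\ge-o(h^{2-d})$.

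\medskip\noindent\textbf{Step 4: $\mathcal D$ is negligible when $h^3\ge\ell_n$.}
Now $\delta_h\le2h^2\lesssim\tau^2k^{-2}$. We claim that
\[
m_j-m(\tau)\ge c\tau^2\gamma_j\quad(j\le J),\qquad m(\tau)-m_j\ge c\tau^2\gamma_j\quad(j>J).
\]
For $h\sqrt{\lambda_j}\le t_d$ this follows from $-m'(t)\asymp t$. Otherwise $m(\tau)-m_j\ge m(\tau_1)-s_d>0$.

Parts 2 and 3 of Lemma \ref{lem:op}, applied to single indices, now give $q_j\lesssim\min(1,k^{-4}\gamma_j^{-2})$. Applied to $\mathcal I=\{j:\lambda_j\ge4\lambda_J\}$ they give
\[
\sum_{j\in\mathcal I}q_j\le J\norm{PQ_{\mathcal I}}^2\lesssim k^{d-4}.
\]
For each integer $l\ge0$, at most $O(k^{d-1})$ of the other indices have $l\le k\gamma_j<l+1$. Therefore
\[
U\lesssim k^{d-1}\Big(k^{-2}+\sum_{1\le l\le k}\frac{k^{-3}}l\Big)+k^{d-4}\lesssim k^{d-3},
\]
and \eqref{HU} gives
\begin{equation}\label{Hsmall}
H\lesssim k^{d-1}\qquad\text{when }h^3\ge\ell_n .
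\end{equation}
If $d=3$, Assumption \ref{ass:d} leaves only $O(k^{2-b_0})$ indices with $\gamma_j\le k^{-1-b_0}$. Hence $H\lesssim k^{2-b_0}+k^{1+b_0}U\lesssim k^{2-b_0}$. In all cases $\sqrt H\lesssim k^{d-2-b_0/2}$, and \eqref{D} gives $|\mathcal D|=o(k^{d-2})$ w.h.p.

For large $n$, $\tau\ge\tau_0$ implies $h^3\ge\ell_n$. Both parts of the theorem now follow from \eqref{decomp}, \eqref{X} and Steps 3 and 4. \qed

\subsection{Proof of Theorem \ref{thm:first}}

Chebyshev's inequality gives $\norm{f_0-Q_{J_k}f_0}^2=(1+o_P(1))\sum_{j>J_k}\kappa_j$. Since $k^{d-2}/n=o(\Phi)$, part 1 follows from Theorem \ref{thm:second}.

For part 2, let $p_j=\norm{P\phi_j}^2$, so that $\sum_jp_j=J$. For $t\ge1$ write $f_0=f_{<t}+f_{\ge t}$, according to whether $\lambda_j<t^2$. Then
\[
\sqrt{R(J,h)}\ge\norm{(I-P)(f_{<t}\circ\TT+f_{\ge t})}-\norm{f_{\ge t}\circ\TT-f_{\ge t}} .
\]
Condition on $f_{<t}$ and the covariates. The first norm is a $t^{-\beta-d/2}$-Lipschitz function of the remaining $G_j$, with mean square at least $\sum_{\lambda_j\ge t^2}\kappa_j(1-p_j)$. The second is the norm of a centred Gaussian vector with mean square $O(\ell_n^2t^{2-2\beta})$, by \eqref{weyl}. So, w.h.p.,
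\begin{equation}\label{Rlow}
\sqrt{R(J,h)}\ge\Big(\sum_{\lambda_j\ge t^2}\kappa_j(1-p_j)\Big)^{1/2}-Ct^{-\beta}\big(t^{-d/2}+\ell_nt\big)\sqrt{\ln n}.
\end{equation}

Suppose that $R(J,h)+\bar\kappa J\le(1+c)\Phi$, with $c\in(0,1)$ to be chosen. Take $t=k/\ln n$ in \eqref{Rlow}. The last term is $o(\sqrt\Phi)$, and the indices with $\lambda_j<t^2$ contribute $o(\Phi)$ to $\Phi$. With $q_j=\norm{(P-Q_{J_k})\phi_j}^2$ we have the identity
\[
\kappa_j(1-p_j)+\bar\kappa p_j=\min(\kappa_j,\bar\kappa)+|\kappa_j-\bar\kappa|q_j .
\]
Summing it gives $\sum_{\lambda_j\ge t^2}|\kappa_j-\bar\kappa|q_j\le2c\Phi$ for large $n$. All but $O(\sqrt c\,k^d)$ indices satisfy both $\lambda_j\ge t^2$ and $|\kappa_j-\bar\kappa|\gtrsim\sqrt c\,\bar\kappa$. Hence
\begin{equation}\label{close}
|J-J_k|\le\sum_jq_j\le C\sqrt c\,k^d ,
\end{equation}
with $C$ independent of $c$. For small $c$ this forces $|J/J_k-1|\le\eta$. It remains to exclude $hk>t_d+\eta$.

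\medskip\noindent\textbf{Very large radii.}
Let $h\ge1/k$. Since $J\le n/2$ and $\sum_jw_j^2\lesssim k^d=o(n)$, we have $w_J\ge-o(1)$. Fix a compact interval on which $m<0$. There are $\asymp h^{-d}$ indices with $h\sqrt{\lambda_j}$ in this interval. They have $\kappa_j\asymp h^{2\beta+d}$, and $p_j=o(1)$ by Lemma \ref{lem:op}. Take $t=1/h\in[\ln n,k]$ in \eqref{Rlow}. The last term is $o(h^\beta)$, so $R(J,h)\gtrsim h^{2\beta}$. As $R(J,h)\le2\Phi$, this implies $hk\le C_0$ for a constant $C_0$ independent of $c$.

\medskip\noindent\textbf{Aliasing.}
Let $\tau\in[t_d+\eta,C_0]$. There are nondegenerate compact intervals $I_1\subset(0,\tau)$ and $I_2\subset(\tau,\infty)$, and a level $s>0$, with
\[
\max_{I_1}m<s<\min_{I_2}m .
\]
Indeed, if $\tau\le z_d$, take $I_1\subset(t_d,\tau)$ and $I_2$ around the top of the highest side lobe. If $\tau>z_d$, take $I_1$ in the first negative lobe and $I_2$ in a later positive lobe.

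For $hk$ near $\tau$, the indices with $h\sqrt{\lambda_j}\in I_1$ satisfy $j\le J_k$, those with $h\sqrt{\lambda_j}\in I_2$ satisfy $j>J_k$, and each family has $\gtrsim k^d$ members. By Lemma \ref{lem:op}, if $w_J\ge s$ then $p_j\to0$ on the first family, and if $w_J<s$ then $p_j\to1$ on the second. Either way $\sum_jq_j\gtrsim k^d$. By compactness the constant is uniform over $hk\in[t_d+\eta,C_0]$. This contradicts \eqref{close} when $c$ is small. \qed

\subsection{The marginal likelihood}

The $u_j$ are orthonormal for $\nu$, which depends on $h$, whereas the likelihood involves $\norm\cdot_n$. We must check that this does not influence the choice of radius. Let $\mathsf G=(\inner{u_i,u_j}_n)_{i,j\le J}$.

\begin{lem}\label{lem:marg}
Up to an additive constant that does not depend on $(J,h)$, uniformly in $J\le n$ and $h\in\HH$,
\[
\ln\mathfrak m(J,h)=-\frac n{2\sigma^2}\RSS(J,h)+\frac J2\ln\frac{2\pi\sigma^2\psi(0)^2}n-\frac12\ln\det\mathsf G+O_P(1).
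\]
Moreover $|\ln\det\mathsf G|\lesssim J$, and $\ln\det\mathsf G=o_P(h^{2-d})$ in the range of part 2 of Theorem \ref{thm:second}.
\end{lem}

\begin{proof}
The eigenvalues of $\mathsf G$ are $1+O(\delta_h)$, so $|\ln\det\mathsf G|\lesssim J$. Write $PY=\sum_j\hat z_ju_j$. Completing the square,
\[
\mathfrak m(J,h)\propto e^{-n\RSS/2\sigma^2}\Big(\frac{2\pi\sigma^2}n\Big)^{J/2}(\det\mathsf G)^{-1/2}\ \EE_z\prod_{j\le J}\psi(z_j),\qquad z\sim\mathcal N\Big(\hat z,\frac{\sigma^2}n\mathsf G^{-1}\Big).
\]
The product is $\psi(0)^Je^{O(|z|^2)}$. We have $|\hat z|\lesssim\norm Y_n=O_P(1)$, and $\EE_ze^{C|z-\hat z|^2}=O(1)$ because $J\le n$. With Jensen's inequality for the lower bound, this proves the formula.

Now write $n\nu=1+\chi$, so that $\int_\MM\chi=0$. Bernstein's inequality for the degrees gives $\norm\chi_\infty\lesssim h^2+\sqrt{\ln n/(nh^d)}$ w.h.p. Since $h^{d-4}\le n^{1/3}$ on $\HH$, \eqref{small} yields
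\[
h^{d-2}J\norm\chi_\infty\lesssim(hk)^d+k^d\sqrt{h^{d-4}\ln n/n}=(hk)^d+o(1).
\]
Passing to a $\norm\cdot_n$-orthonormal basis of $\Sigma_h^J$,
\[
-\ln\det\mathsf G=\ln\det(I+P\chi P)=\tr(P\chi)+O(J\norm\chi_\infty^2).
\]
If $h^3<\ell_n$ then $hk\to0$, and the bound $|\tr(P\chi)|\le J\norm\chi_\infty$ is enough. Otherwise we use $\int\chi=0$, \eqref{weyl} and \eqref{Hsmall}:
\[
|\tr(P\chi)|\le\Big|\int\chi\Big(\sum_{j\le J}\phi_j^2-J\Big)\Big|+\norm\chi_\infty\sqrt{2JH}=o(J\norm\chi_\infty).
\]
Since $hk$ is bounded, this is $o(h^{2-d})$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:post} and \ref{thm:freq}}

\textbf{Step 1: locating $J$ and bounding $h$ from above.}
Gaussian concentration for the noise gives, w.h.p.,
\begin{equation}\label{rss}
\RSS=\norm\varepsilon_n^2+R-\frac{\sigma^2J}n+O\Big(\sqrt{\frac{R\ln n}n}+\frac{\sqrt J\ln n}n\Big).
\end{equation}
By Lemma \ref{lem:marg}, $\pi_J(J)\,\mathfrak m(J,h)\propto\exp(-n\Psi(J,h)/2\sigma^2)$, where
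\[
\Psi=R+\frac{\sigma^2J}n(\ln n+2a\ln J)+O_P\Big(\sqrt{\frac{R\ln n}n}+\frac{J+\ln^2n}n\Big).
\]
With $k$ as in \eqref{kbayes} we have $\bar\kappa=b_a\sigma^2\ln n/n$. If $J\ge k^d/\ln n$, then $\ln n+2a\ln J\ge(b_a-o(1))\ln n$, with asymptotic equality at $J=J_k$. If $J<k^d/\ln n$, then $\bar\kappa J=o(\Phi)$. Hence
\begin{equation}\label{Psi}
\begin{aligned}
\Psi&\ge(1-o_P(1))(R+\bar\kappa J)-o_P(\Phi)&&\text{for all }(J,h),\\
\Psi&=(1+o_P(1))\Phi&&\text{for }J=J_k,\ t_d/4\le hk\le t_d/2 .
\end{aligned}
\end{equation}
By \eqref{pih}, the radii in the second line have prior mass at least $n^{-C}e^{-Ck^d}$. Theorem \ref{thm:first} then gives, with probability tending to one,
\[
\Pi\big[\,|J/J_k-1|>\eta\ \text{ or }\ hk>t_d+\eta\ \big|\ \mathbb X^n\big]\le n^{C+1}e^{Ck^d-c'n\Phi}.
\]
The right side tends to zero, because $n\Phi\asymp k^d\ln n$.

\medskip\noindent\textbf{Step 2: bounding $h$ from below.}
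Fix $\eta<t_d/3$ and let $k/2\le\sqrt{\lambda_J}\le2k$. Consider two radii with
\[
h\sqrt{\lambda_J}\le t_d-3\eta,\qquad t_d-2\eta\le h'\sqrt{\lambda_J}\le t_d-\eta .
\]
Apply part 2 of Theorem \ref{thm:second} to $h$, with $\tau_1=t_d-2\eta$, and part 1 to $h'$. With Lemma \ref{lem:marg} and the monotonicity of $K_d$,
\begin{equation}\label{compare}
\ln\frac{\mathfrak m(J,h')}{\mathfrak m(J,h)}\ge\frac{K_d(t_d-2\eta)\norm{\nabla f_0}^2}{2\sigma^2}\big(h^{2-d}-h'^{\,2-d}\big)-o_P(h^{2-d}).
\end{equation}
The ratio $h/h'$ is bounded away from $1$, and $\norm{\nabla f_0}>0$ almost surely. So with probability tending to one the right side exceeds $c_\eta\norm{\nabla f_0}^2k^{d-2}$ for all such $J,h,h'$.

By \eqref{pih}, the prior mass of the range of $h$ is at most $n^C$ times that of the range of $h'$. Therefore, uniformly in $J$,
\[
\Pi\big[h\sqrt{\lambda_J}\le t_d-3\eta\ \big|\ J,\mathbb X^n\big]\le n^Ce^{-c_\eta\norm{\nabla f_0}^2k^{d-2}}\longrightarrow0 .
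\]
Steps 1 and 2 show that $J/J_k$ and $\sqrt{\lambda_J}/k$ tend to $1$, and $hk$ tends to $t_d$, in posterior probability.

\medskip\noindent\textbf{Step 3: the eigenvalue.}
Let $\tau=h\sqrt{\lambda_J}<z_d$. Then $m_j\ge m(\tau)$ for $j\le J$, and $m_j\le\max(m(\tau),s_d)$ for $j\ge J$. So the $J$-th largest of the $m_j$ tends to $s_d$ as $\tau\to t_d$. By Lemma \ref{lem:op}, so does $w_J$. This proves Theorem \ref{thm:post}.

\medskip
For Theorem \ref{thm:freq}, each of the three criteria satisfies \eqref{Psi} after an increasing affine transformation. For the first, this is Step 1 with $\pi_J\equiv1$. For the other two $\bar\kappa=\sigma^2/n$, and it follows from \eqref{rss} and part 1 of Theorem \ref{thm:first}. Part 2 of that theorem then gives $\hat J/J_k\to1$ and $\hat hk\le t_d+o_P(1)$.

The comparison in Step 2 applies equally to $\RSS$ and $R$. It shows that $h'$ is strictly better than $h$ at the same $J$, so $\hat hk\ge t_d-o_P(1)$. Step 3 is unchanged. \qed

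\begin{thebibliography}{99}
\bibitem{BP} E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{COS} Y. Chen, H. Owhadi and A. Stuart. Consistency of empirical Bayes and kernel flow for hierarchical parameter estimation. \emph{Math. Comp.} 90, 2021.
\bibitem{DK} C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{Div} V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
\bibitem{DWW} D. Dunson, H.-T. Wu and N. Wu. Graph based Gaussian processes on restricted domains. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20, 2020.
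\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{GBT} A. Green, S. Balakrishnan and R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
\bibitem{Hor} L. H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.} 121, 1968.
\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{LM} G. Lebeau and L. Michel. Semi-classical analysis of a random walk on a manifold. \emph{Ann. Probab.} 38, 2010.
\bibitem{RW} M. Rei\ss{} and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.} 48, 2020.
\bibitem{RR} P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
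\bibitem{RS} J. Rousseau and B. Szab\'o. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.} 45, 2017.
\bibitem{SAY} D. Sanz-Alonso and R. Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.
\bibitem{SBP} Z. Shi, K. Balasubramanian and W. Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. arXiv:2311.00140.
\bibitem{SVV} B. Szab\'o, A. van der Vaart and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.} 7, 2013.
\bibitem{TWCD} T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.
\end{thebibliography}

\appendix

\section{Averages over small balls}

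In normal coordinates at $x$ the volume element is $\Theta_x(v)\,dv$, with $\Theta$ smooth, $\Theta_x(v)=1+O(|v|^2)$ and $|\nabla\ln\Theta_x(v)|\lesssim|v|$. The acceleration of a geodesic is normal to $\MM$. Hence, for a unit vector $e$ and small $r$, $|\exp_x(re)-x|=r(1+r^2b(x,r,e))$ with $b$ smooth. By the inverse function theorem, for small $h$,
\begin{equation}\label{ball}
\{y\in\MM:|x-y|<h\}=\{\exp_x(re):|e|=1,\ 0\le r<h(1+h^2b_1(x,h,e))\},
\end{equation}
with $b_1$ smooth. This description is the one used in \cite[Appendix A]{RR}. Put
\[
a_h(x,y)=\frac{\II\{|x-y|<h\}}{\omega_dh^d}.
\]
By \eqref{ball}, $\int a_h(x,y)\,dy=1+O(h^2)$.

\begin{lem}\label{lem:T}
For small $h$ and each integer $l\ge0$,
\[
\norm{T_hf}_{\CC^l}\lesssim\norm f_{\CC^l},\qquad \norm{f-T_hf}_{\CC^l}\lesssim h^2\norm f_{\CC^{l+2}},\qquad \norm{T_h-m(h\sqrt\Delta)}\lesssim h^2 .
\]
\end{lem}

The last bound is an operator norm version of the symbol calculation in \cite{LM}. We give a direct proof.

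\begin{proof}
In a local orthonormal frame, \eqref{ball} gives
\[
T_hf(x)=\frac1{\omega_d}\int_{|v|<1}f\big(\exp_x(h(1+h^2b_1)v)\big)(1+h^2b_2)\,dv ,
\]
where $b_1,b_2$ are bounded together with all their $x$-derivatives. The first bound follows by differentiation. For the second, expand $f$ to first order along the geodesic, with integral remainder. The constant term is $f(x)$ because $T_h1=1$. By symmetry in $v$, the linear term is $h^3$ times a first order operator with uniformly smooth coefficients. The remainder has $\CC^l$ norm $O(h^2\norm f_{\CC^{l+2}})$.

For the third bound, let $M_rf(x)$ be the mean of $f(\exp_x(re))$ over unit vectors $e$. The geodesic flow preserves the Liouville measure, so $\norm{M_r}\le1$. In polar coordinates around $x$,
\[
-\Delta f=\partial_r^2f+\Big(\frac{d-1}r+\partial_r\ln\Theta_x\Big)\partial_rf+\operatorname{div}_S\nabla_Sf ,
\]
where $S$ is the geodesic sphere of radius $r$. Average over $e$. Since $de$ is proportional to $\Theta_x^{-1}$ times the area element of $S$, integration by parts turns the last term into the mean of $\nabla_S\ln\Theta_x\cdot\nabla_Sf$. Thus
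\[
\partial_r^2M_rf+\frac{d-1}r\partial_rM_rf+M_r\Delta f=E_rf,\qquad \norm{E_rf}\lesssim r\,\norm{M_r|\nabla f|}\le r\norm{\nabla f}.
\]

Let $m_0(t)$ be the mean of $\cos(te_1)$ over the unit sphere of $\RR^d$. Fix $g$ with $\norm g=1$, and put
\[
v_j(r)=\inner{M_r\phi_j,g}-m_0(r\sqrt{\lambda_j})\inner{\phi_j,g}.
\]
Then $v_1=0$, $v_j(0)=v_j'(0)=0$, and
\[
v_j''+\frac{d-1}rv_j'+\lambda_jv_j=\inner{E_r\phi_j,g},\qquad \sum_{j\ge2}\frac{\inner{E_r\phi_j,g}^2}{\lambda_j}\lesssim r^2 ,
\]
the last bound by duality. Every finite partial sum $\mathcal E$ of $\sum_{j\ge2}(v_j'^2/\lambda_j+v_j^2)$ satisfies $\mathcal E'\le Cr\sqrt{\mathcal E}$, because the damping term has a favourable sign. So $\sqrt{\mathcal E}\lesssim r^2$, which gives $\norm{M_r-m_0(r\sqrt\Delta)}\lesssim r^2$.

Now average over $r\in(0,h)$ with weight proportional to $r^{d-1}$. The operator with kernel $\II\{\rho(x,y)<h\}/(\omega_dh^d\Theta_x)$ is then within $O(h^2)$ of $m(h\sqrt\Delta)$. By \eqref{ball} and Schur's test it is also within $O(h^2)$ of $T_h$.
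\end{proof}

\section{Proof of Lemma \ref{lem:op}}\label{app:op}

The kernels $a_h(\TT x,\TT y)$ and $a_h(x,y)$ can differ only if $\big||x-y|-h\big|\le2\ell_n$. With either variable fixed, this set has volume $O(\ell_nh^{d-1})$. Hence
\[
\varrho(x):=\frac{\deg\TT x}{n\omega_dh^d}=\int a_h(\TT x,\TT y)\,dy=1+O(\delta_h).
\]
The operator $W$ has kernel $a_h(\TT x,\TT y)/\varrho(x)$, so Schur's test gives $\norm{W-T_h}\lesssim\delta_h$. The operator $S=\varrho^{1/2}W\varrho^{-1/2}$ is self-adjoint on $L^2(\MM)$. It has eigenvalues $w_j$ on $\RR^V$ and vanishes on the complement. Its squared Hilbert--Schmidt norm is $O(h^{-d})$. This proves part 1.

Lemma \ref{lem:T} now gives $\norm{S-m(h\sqrt\Delta)}\lesssim\delta_h$. Both operators are compact, and part 2 follows from the min--max principle.

Let $P'$ be the orthogonal projector on $\varrho^{1/2}\Sigma^J_h$, so that $\norm{P-P'}\lesssim\delta_h$. It commutes with $S$. We have $S\ge w_J$ on its range and $S\le\max(w_J,0)$ on its kernel. We use the $\sin\theta$ theorem \cite{DK} in the following form. If orthogonal projectors $P_1,P_2$ commute with bounded self-adjoint operators $S_1,S_2$ respectively, with $S_1\ge s+\gamma$ on the range of $P_1$ and $S_2\le s$ on the range of $P_2$, then $\norm{P_1P_2}\le\norm{S_1-S_2}/\gamma$. Applying it to the pairs $(P',Q_{\mathcal I})$ and $(Q_{\mathcal I},I-P')$ proves part 3. \qed

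\section{Proof of Lemma \ref{lem:leak}}\label{app:leak}

Write $e_h=(nh^{d-2})^{-1/2}$. For $\varphi\in\CC^1(\MM)$ define
\[
g_\varphi(x,y)=a_h(x,y)\big(T_h\varphi(x)-\varphi(y)\big),\qquad \zeta_\varphi(x)=\frac1n\sum_{i=1}^ng_\varphi(x,x_i).
\]
The summands are centred, and $|g_\varphi|\lesssim h^{1-d}\norm\varphi_{\CC^1}$. On $V$ we have the exact identity
\begin{equation}\label{ident}
L\varphi=(I-T_h)\varphi+\xi_\varphi,\qquad \xi_\varphi=\zeta_\varphi/\varrho .
\end{equation}

\medskip\noindent\textbf{Step 1: uniform bounds.}
We claim that, w.h.p.,
\begin{equation}\label{unif}
\norm{\zeta_\varphi}_\infty\lesssim e_h\sqrt{\ln n}\,\norm\varphi_{\CC^1},\qquad \sup_{\rho(x,x')\le\ell_n}|\zeta_\varphi(x)-\zeta_\varphi(x')|=o(e_h)\norm\varphi_{\CC^1}.
\end{equation}
Normalise $\norm\varphi_{\CC^1}=1$. The variance of $g_\varphi(x,x_1)$ is $O(h^{2-d})$. If $\rho(x,x')\le2\ell_n$, then $g_\varphi(x,\cdot)-g_\varphi(x',\cdot)$ is $O(\ell_nh^{-d})$ on the intersection of the two balls, by Lemma \ref{lem:T}. It is $O(h^{1-d})$ on their symmetric difference, which has volume $O(\ell_nh^{d-1})$. So its variance is $O(\ell_nh^{1-d})$.

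At fixed points, Bernstein's inequality gives the first bound in \eqref{unif}, and bounds the increment by a multiple of
\[
e_h\Big(\sqrt{\frac{\ell_n\ln n}h}+\frac{\ln n}{\sqrt{nh^d}}\Big)=o(e_h),
\]
since $h\ge h_-$. Take a union bound over an $n^{-3}$-net of $\MM$. Moving $x$ to the nearest net point $x^*$ changes $a_h(x,x_i)$ only if $\big||x^*-x_i|-h\big|\le n^{-3}$. W.h.p.\ each of these shells contains $O(\ln n)$ covariates. So $\zeta_\varphi$ changes by $O(h^{1-d}\ln n/n)=o(e_h)$, and \eqref{unif} follows.

\medskip\noindent\textbf{Step 2: only the first fluctuation matters.}
We iterate \eqref{ident}, following the idea of \cite[Section 4.1]{RR}, but keep the leading random term. Let $f^{(l)}=(I-T_h)^lf$. Lemma \ref{lem:T} and $hk\le2t_d$ give $\norm{f^{(l)}}_{\CC^1}\lesssim k^{-2\theta l}$. Fix $l_0$ with $k^{-2\theta l_0}\le1/n$ for large $n$. By \eqref{ident}, \eqref{unif} and $0\le L\le2$, w.h.p.,
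\[
L^{l_0}f=f^{(l_0)}+\sum_{l=0}^{l_0-1}L^{l_0-1-l}\xi_{f^{(l)}}=L^{l_0-1}\xi_f+o(e_h)\quad\text{in }L^2(\nu).
\]
On the eigenvectors with $w_j\le m(\tau)$, the operator $L^{-l_0}$ is bounded by a constant. Hence
\begin{equation}\label{reduce}
\Big(\sum_{w_j\le m(\tau)}\inner{f,u_j}_\nu^2\Big)^{1/2}=\Big(\sum_{w_j\le m(\tau)}\frac{\inner{\xi_f,u_j}_\nu^2}{(1-w_j)^2}\Big)^{1/2}+o(e_h).
\end{equation}

\medskip\noindent\textbf{Step 3: the spectral measure of $\xi_f$.}
Let $p$ be a fixed polynomial. Then $p(T_h)\zeta_f$ is the mean of the i.i.d.\ centred vectors $X_i=p(T_h)g_f(\cdot,x_i)$ in $L^2(\MM)$.

To compute $\EE\norm{X_1}^2$, fix $y$ and use coordinates $x=\exp_y(hv)$. Only a bounded set of $v$ is involved. Since $h\norm f_{\CC^2}\to0$, uniformly in $y$ we have
\[
h^{d-1}g_f(\exp_y(hv),y)=\omega_d^{-1}\II\{|v|<1\}\,\nabla f(y)\cdot v+o(1)\quad\text{in }L^2(dv).
\]
By Schur's test, on bounded sets the rescaled $T_h$ converges in operator norm to convolution with $\omega_d^{-1}\II\{|v|<1\}$. This kernel has Fourier transform $m(|z|)$. The limit function above has a Fourier transform of modulus $|m'(|z|)\,\nabla f(y)\cdot z|/|z|$. Plancherel's identity and integration over $y$ give
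\[
e_h^{-2}\,\EE\norm{p(T_h)\zeta_f}^2=\norm{\nabla f}^2\int p^2\,d\Lambda+o(1),
\]
where $\Lambda$ is the image under $m$ of the finite measure $(2\pi)^{-d}\omega_d\,m'(t)^2t^{d-1}dt$.

We now use Talagrand's inequality in its two-sided form \cite{KR}. If $\norm{X_i}\le b$ and $\EE\inner{X_1,u}^2\le v$ for all unit $u$, then $N=\norm{n^{-1}\sum_iX_i}$ satisfies
\[
|N-\EE N|\lesssim\sqrt{t(v+b\,\EE N)/n}+tb/n
\]
with probability at least $1-2e^{-t}$. Here $b\lesssim h^{1-d/2}=e_h\sqrt n$. Also $v\lesssim h^2$, because the kernel $g_f$ has operator norm $O(h)$ by Schur's test. The deviation is therefore at most a multiple of
\[
e_h\Big(\sqrt{t(h^d+n^{-1/2})}+t/\sqrt n\Big).
\]
As $h\le2t_d/k$, this is $o(e_h)$ for $t=O(\ln n)$. It also shows that $\EE N=(\EE N^2)^{1/2}+o(e_h)$.

In particular, taking $p=1$, $\norm{\zeta_f}\lesssim e_h$ w.h.p. By \eqref{unif} and Lemma \ref{lem:op}, $\norm{\xi_f\circ\TT-\zeta_f}=o(e_h)$ and $\norm{p(W)-p(T_h)}=o(1)$. Altogether, w.h.p.,
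\[
e_h^{-2}\sum_jp(w_j)^2\inner{\xi_f,u_j}_\nu^2=\norm{\nabla f}^2\int p^2\,d\Lambda+o(1).
\]
By polarisation this holds with any polynomial in place of $p^2$.

The measure $\Lambda$ has no atom. So on $[-1,1]$ the function $w\mapsto\II\{w\le m(\tau)\}(1-w)^{-2}$ can be squeezed between two polynomials whose $\Lambda$-integrals are arbitrarily close, and the limit extends to this function. Finally $\{t:m(t)\le m(\tau)\}=[\tau,\infty)$ because $\tau<t_d$, so its integral is $K_d(\tau)$. With \eqref{reduce}, this proves the lemma. \qed

\end{document}
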